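\documentclass[12pt, a4paper]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage[authoryear]{natbib}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}

\title{Two Thirds of the Maximin Share in One Pass}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the approximation of maximin shares for indivisible goods and
agents with nonnegative additive valuations. Amanatidis, Markakis, Nikzad and
Saberi showed that, for every fixed $\varepsilon>0$, one can give each agent
a $2/3-\varepsilon$ fraction of her maximin share in polynomial time. We give
a short, self-contained proof of this, with $\varepsilon=0$. After sorting,
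each agent computes one threshold from an explicit formula, and a single pass
of bag filling meets all the thresholds. The guarantee is known; our
contribution is the proof. It uses no matchings, envy cycles or approximation
scheme, and it also dispenses with the reduction rules, threshold updates and
induction of the earlier simple proofs.
\end{abstract}

\section{Introduction}
\label{sec:intro}

We consider the problem of dividing indivisible goods fairly among $n$ agents
with nonnegative additive valuations. Since it may be impossible to give
everyone a $1/n$ fraction of her total value, \citet{Budish11} proposed a
weaker benchmark. An agent's \emph{maximin share} is the largest $x$ such
that the goods can be split into $n$ bundles, each worth at least $x$ to her.

\citet{PW14} showed that this benchmark cannot always be met for all agents
at once, but that $2/3$ of it can. The main theorem of
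\citet[Theorem~4.1]{AMNS17} gives, for every fixed $\varepsilon>0$, a
$(2/3-\varepsilon)$-approximation in time polynomial in the numbers of agents
and goods. Its proof combines a recursive matching procedure with a technical
lemma of Procaccia and Wang and the approximation scheme of
\citet{Woeginger97}. Our aim is to reach the same conclusion with as little
machinery as possible.\bigskip

\noindent{\bf Contribution:}
We give a short proof that a $2/3$-approximate allocation can be computed in
polynomial time for any number of agents and goods
(Theorem~\ref{thm:main}). After the standard sorting step, the algorithm has
one rule: open a bag with the least valuable unused good among the top $n$,
and add goods from outside the top $n$, best first, until some agent accepts
it.

The key is the acceptance threshold. If the algorithm runs out of goods, then
its last few bags are all cheap for any waiting agent, and together they
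cover one of $n(n+1)/2$ sets that depend only on $n$ and the number of goods.
Each agent can therefore inspect these sets in advance and choose a threshold
that rules out every such failure. One counting argument shows that this
threshold is at least $2/3$ of her maximin share. The whole proof consists of
Lemmas~\ref{lem:order} and~\ref{lem:bound} and the proof of
Theorem~\ref{thm:main}, and it relies on no outside result.\bigskip

\noindent{\bf Related Work:}
The theorem of \citet{AMNS17} has been simplified before. \citet{BK20}
obtained the ratio $2n/(3n-1)$ by combining the sorting step of \citet{BL16}
with envy-cycle elimination and a majorization argument. The simplest
approach we know is that of \citet{GMT19}; see also \citet{GT21} for its
tools. In its leanest form it has two phases after sorting. The first
repeatedly gives away the best good, or the pair of goods ranked $n$ and
$n+1$, and recomputes the thresholds in the smaller instance. Each of these
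two \emph{reduction rules} needs a proof that it does not lower the remaining
agents' maximin shares. The second phase is bag filling, a procedure used
earlier by \citet{GHSSY18}. We keep the sorting step and the usual estimate
$2/3+1/3$ for the value of a bag, and show that the first phase can be
omitted.

Two further works are close to ours. Our bags have the nested shape studied
by \citet{BF22}, whose \emph{nested shares} are computed by dynamic
programming and also give the ratio $2n/(3n-1)$. \citet{KI26} obtain that
ratio under quotas on bundle sizes. Without quotas, their upper bound on the
maximin share is the case $b=n$ of our Definition~\ref{def:sigma}, which is
the truncated proportional share of \citet{BEF22}. They apply the pair
reduction recursively and recompute the bound each time. Our second index $b$
makes both steps unnecessary, at the cost of an extra $O(n^3)$ term in the
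running time. Counting the large goods in the bundles of an optimal
partition, as in Lemma~\ref{lem:bound}, is a familiar device; compare
\citet[Lemmas~6 and~12]{AGST23} and, in scheduling, \citet{HJ08}.

Finally, longer arguments give better ratios, including $3/4$
\citep{GHSSY18,GT21,AGST23} and $7/9$ \citep{HZ25}. For recent work on large
numbers of agents, see \citet{FG26} and \citet{LLTWZ26}.

\section{Definitions and Notation}
\label{sec:defs}

We write $[p,q]$ for the set of integers $j$ with $p\le j\le q$. The agents
are $N=[1,n]$ and the goods are $M=[1,m]$. Agent $i$ has a rational value
$v_{ij}\ge0$ for good $j$, and $v_i(S)=\sum_{j\in S}v_{ij}$ for
$S\subseteq M$. An \emph{allocation} is a partition $(S_1,\dots,S_n)$ of $M$
into possibly empty bundles, where $S_i$ goes to agent $i$.

\begin{definition}
The maximin share of agent $i$ is
\[
\mu_i=\max_{(T_1,\dots,T_n)}\ \min_{1\le k\le n} v_i(T_k)\,,
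\]
where the maximum ranges over the partitions of $M$ into $n$ bundles. A
partition attaining it is a maximin partition for $i$.
\end{definition}

\begin{definition}
An instance is ordered if $m\ge 2n$ and $v_{i1}\ge v_{i2}\ge\dots\ge v_{im}$
for every $i\in N$.
\end{definition}

\begin{example}
\label{ex:mms}
Let three agents all value eight goods at $20,5,5,5,1,1,1,1$. The bundles
$\{1\}$, $\{2,3\}$ and $[4,8]$ are worth $20$, $10$ and $9$. In any
partition, the two bundles without good $1$ have integer values summing to at
most $19$. Hence $\mu_i=9$.
\end{example}

\section{Warmup: Ordered Instances and an Upper Bound}
\label{sec:warmup}

The sorting step is standard. We prove it to keep the paper self-contained.

\begin{lemma}[\normalfont\citealp{BL16,BK20}]
\label{lem:order}
Every instance can be turned into an ordered one with the same maximin
shares, so that any allocation of the ordered instance yields an allocation
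of the original in which no agent has smaller value. Both steps take
polynomial time.
\end{lemma}

\begin{proof}
Add worthless goods until $m\ge2n$, and let $u_{ij}$ be the $j$th largest of
$v_{i1},\dots,v_{im}$. The instance $u$ is ordered and has the same maximin
shares. Given an allocation for $u$, go through $j=1,\dots,m$ and let the
owner $i$ of $j$ pick her favorite remaining good under $v_i$. Only $j-1$
goods are gone, so her pick is worth at least $u_{ij}$. Finally, discard the
added goods.
\end{proof}

The thresholds come from the following quantity.

\begin{definition}
\label{def:sigma}
In an ordered instance, let $W_{a,b}=[a,b]\cup[2n-b+1,m]$ for
$1\le a\le b\le n$, and let
\[
\sigma_i=\min_{1\le a\le b\le n}\ \frac{v_i(W_{a,b})}{b-a+1}\,.
\]
\end{definition}

\begin{lemma}
\label{lem:bound}
In an ordered instance, $\mu_i\le\sigma_i$ for every $i\in N$.
\end{lemma}

\begin{proof}
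Fix $a\le b$ and put $r=b-a+1$. Call the goods in $[a,2n-b]$ \emph{large};
there are $r+2(n-b)$ of them. From a maximin partition for $i$, select
$n-(a-1)=r+(n-b)$ bundles that avoid $[1,a-1]$. Let $U$ be the union of the
$r$ selected bundles with the fewest large goods.

Then $U$ has at most $r$ large goods. Otherwise one of its bundles has at
least two, hence so does each of the other $n-b$ selected bundles, and there
are more than $r+2(n-b)$ large goods in all. So the large goods of $U$ are
worth at most $v_i([a,b])$, and its other goods lie in $[2n-b+1,m]$.
Therefore $r\mu_i\le v_i(U)\le v_i(W_{a,b})$.
\end{proof}

\section{A Polynomial Time $\frac23$-approximation}
\label{sec:main}

We can now state the main result. It implies the guarantee of \citet{AMNS17}
for every $\varepsilon>0$.

\begin{theorem}
\label{thm:main}
For any number of agents with nonnegative additive valuations and any number
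of goods, one can compute in polynomial time an allocation $(S_1,\dots,S_n)$
with
\[
v_i(S_i)\ge\frac23\,\mu_i\quad\text{for all } i\in N\,.
\]
\end{theorem}

We use Algorithm~\ref{alg:pass}, which takes an ordered instance. The set $K$
holds the agents who are still waiting. We call the goods $n+1,\dots,m$
\emph{fillers}, and say that agent $i$ \emph{rejects} a set $B$ if
$v_i(B)<\frac23\sigma_i$.\medskip

\begin{algorithm}[H]
\DontPrintSemicolon
Compute $\sigma_1,\dots,\sigma_n$ and set $K=N$.\;
\For{$k=n,n-1,\dots,1$}{
  $B_k=\{k\}$\;
  \While{every agent in $K$ rejects $B_k$}{
    Add to $B_k$ the unused filler of smallest index; if there is none,
    \textbf{fail}.\;
  }
  Give $B_k$ to an agent in $K$ who does not reject it, and remove her
  from $K$.\;
}
Give any unused fillers to an arbitrary agent.\;
\caption{$\textsc{one-pass}(N,M,v_1,\dots,v_n)$}\label{alg:pass}
\end{algorithm}\medskip

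Two choices distinguish this from the two-phase approach of \citet{GMT19}. We
explain them first, although the proof does not depend on this
discussion.\medskip

\noindent\textit{\textbf{Choice of the order.}}
The first bag grows as $\{n\}$, $\{n,n+1\}$, $\{n,n+1,n+2\}$, and so on. Thus
the single goods and pairs that would otherwise need rules of their own arise
as bags that close early.\medskip

\noindent\textit{\textbf{Choice of the thresholds.}}
The set $W_{a,b}$ is what would remain after $n-b$ pair reductions and $a-1$
removals of the best good, so Lemma~\ref{lem:bound} also follows by iterating
the two known rules. Taking the minimum over all $a$ and $b$ at the start
means that no threshold ever changes, and the direct count means that no
smaller instance is ever considered.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:order} we may assume that the instance is ordered.
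Algorithm~\ref{alg:pass} runs in polynomial time: with prefix sums, the
$\sigma_i$ take $O(nm+n^3)$ operations, and the pass takes $O(nm)$. Unless it
fails, each agent $i$ gets value at least $\frac23\sigma_i\ge\frac23\mu_i$,
by Lemma~\ref{lem:bound}.

Suppose it fails while filling $B_a$, and let $i$ be an agent still in $K$.
Let $b$ be the smallest index in $[a,n]$ such that each of
$B_{b+1},\dots,B_n$ has at most two goods (for $b=n$ the condition is
vacuous). These bags were filled first and took at most $n-b$ fillers, hence
none beyond $2n-b$. Since all fillers have been used,
\begin{equation}
\label{eq:cover}
W_{a,b}\subseteq B_a\cup\dots\cup B_b\,.
\end{equation}

We claim that $v_i(B_k)<\sigma_i$ for every $k\in[a,b]$. Agent $i$ rejects
$B_a$, and she also rejects $\{k\}$, since $v_{ik}\le v_{ia}\le v_i(B_a)$. So
we may assume that $k>a$ and that $B_k$ has a last filler $g$. Then $b>a$, so
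$B_b$ has at least three goods by the minimality of $b$. Hence $i$ rejected
the set of its first two goods. Both have smaller index than $g$, which gives
$v_{ig}<\frac13\sigma_i$. She also rejected $B_k\setminus\{g\}$, and so
$v_i(B_k)<\frac23\sigma_i+\frac13\sigma_i=\sigma_i$.

By \eqref{eq:cover} and the claim, $v_i(W_{a,b})<(b-a+1)\,\sigma_i$. This
contradicts the definition of $\sigma_i$.
\end{proof}

In Example~\ref{ex:mms}, the minimum defining $\sigma_i$ is attained by
$W_{2,2}=\{2,5,6,7,8\}$ and equals $9$. The threshold is $6$, and the bags
are $B_3=\{3,4\}$, $B_2=\{2,5\}$ and $B_1=\{1\}$.\medskip

\noindent{\bf Remark 1.}
The same proof recovers the ratio $\alpha=2n/(3n-1)$ of \citet{BK20}. Let
agent $i$ reject the sets worth less than $\alpha\sigma_i$. On failure,
$v_i(B_a)<\alpha\sigma_i$, and each other bag in \eqref{eq:cover} is worth
less than $\frac32\alpha\sigma_i$. With $r=b-a+1\le n$, we again reach the
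contradiction $v_i(W_{a,b})<\frac{3r-1}{2}\alpha\sigma_i\le r\sigma_i$. No
algorithm can guarantee a larger fraction of $\sigma_i$: with $3n-1$ goods of
value $1$ to everyone, $\sigma_i=(3n-1)/n$, while some agent receives at most
two goods.

\section{Conclusions}

For additive valuations over goods, sorting, one explicit threshold per agent
and one pass of bag filling suffice for a $2/3$-approximation of the maximin
shares. By Remark~1, a better constant cannot be guaranteed relative to
$\sigma_i$. It would be interesting to know whether a minimum over a larger
explicit family of sets gives an equally direct proof of the ratio $3/4$.

\end{document}
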